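\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\ad}{^\dagger}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\TC}{\mathcal{T}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Uniformly flat barren plateaus in two-dimensional\\
block circuits with random inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

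\begin{abstract}
In a barren plateau, the cost difference along a direction fixed in advance is very small. This leaves open whether a solution lies close by in some other direction, which a sufficiently precise optimizer could find. Here we exclude that possibility for a family of noiseless circuits. We consider two-dimensional layered circuits with blocks of large constant size, and local costs averaged over computational basis inputs. The depth $p$ is less than half the side of the lattice, and so can be of order $\sqrt n$ on $n$ qubits. We prove that, with high probability, the cost is constant up to $2^{-\Omega(p)}$ on an entire box around a random initial point. The side of the box is independent of $n$ and $p$. No optimizer can make appreciable progress inside it, even with exact cost values. The result comes from a deterministic criterion: if each block satisfies one norm inequality, all local correlations at infinite temperature decay exponentially with depth. The criterion also covers arbitrarily correlated parameters, and it gives a nonempty open set of time-periodic circuits on the infinite square lattice that are exponentially mixing. We show that the criterion fails for a single fixed input state.
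\end{abstract}

\section{Introduction}

Variational quantum algorithms and quantum neural networks are trained by adjusting the angles $\thv$ of a circuit $V(\thv)$ so as to lower a cost $C(\thv)$. Their best known obstacle is the barren plateau, in which gradients at a random point become extremely small as the circuit grows~\cite{mcclean,cerezo,larocca}.

Arrasmith, Cerezo, Czarnik, Cincio and Coles~\cite{arrasmith} asked whether a different optimizer could remove this obstacle. They showed that the difference $C(\thv_B)-C(\thv_A)$ is suppressed along with the gradient, provided that $\thv_A$ is random and the displacement $\thv_B-\thv_A$ is chosen independently of it. An optimizer that compares such values therefore needs very high precision.

An optimizer, however, chooses its displacement after looking at the landscape. A variance bound says that the low-cost gorges have small volume~\cite{equivalence}. It does not say where they are. With many parameters, a set of tiny volume can pass close to almost every point. There are thus two possible pictures of a plateau. In the first, a slight coordinated adjustment of all the angles reaches a solution, and the difficulty lies in finding it. In the second, there is nothing nearby to find. To decide between them one must bound the cost difference in all directions at once.

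In this work we establish the second picture for two-dimensional layered circuits made of large constant-size blocks. The costs are local and are averaged over computational basis inputs. The depth $p$ is small enough that a light cone does not wrap around the lattice. Under these assumptions, the cost varies by only $2^{-\Omega(p)}$ when every angle of a randomly initialized circuit is moved adversarially by up to a fixed constant. At the largest allowed depth the bound is $2^{-\Omega(\sqrt n)}$.

The underlying statement involves no random gates. We assign a number $\eta(U)$ to each block $U$, and prove that the cost is flat whenever these numbers are all below an absolute threshold. Random initialization serves only to put most blocks below the threshold. The same statement applies to a single block repeated throughout space and time, where averaging over independent gates is not available. There it shows that exponential decay of correlations survives all sufficiently small perturbations of the blocks.

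\section{Theoretical Background}

We first specify the costs and circuits to which our results apply. We then define the notion of flatness that we use and compare it with earlier work.

\subsection{Cost function}

Let $V(\thv)$ act on $n$ qubits, and let $Z_i$ be the Pauli $Z$ operator on qubit $i$. We consider costs of the form
\begin{equation}\label{eq:cost}
C(\thv)=\frac1n\sum_{i=1}^n\E_x\, f_{i,x}\big(\bra xV\ad(\thv)Z_iV(\thv)\ket x\big)\,,
\end{equation}
where $x$ is uniform in $\{0,1\}^n$ and each $f_{i,x}:[-1,1]\to\mathbb R$ is $1$-Lipschitz. The \emph{plateau value} $C_0$ is obtained by replacing every expectation value in~\eqref{eq:cost} by zero.

The choice $f_{i,x}(a)=(a-y_{i,x})^2/4$ gives the mean squared error for arbitrary labels $y_{i,x}\in[-1,1]$. The choice $f_{i,x}(a)=(1-(-1)^{x_i}a)/2$ gives a local cost for variational compiling~\cite{khatri},
\begin{equation}\label{eq:compile}
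C_{\rm id}(\thv)=\frac12-\frac1{2n}\sum_{i=1}^n2^{-n}\Tr\big[Z_iV\ad(\thv)Z_iV(\thv)\big]\,.
\end{equation}
It vanishes at $V=I$ and has plateau value $1/2$. One \emph{shot} draws $x$ and $i$, runs the circuit on $\ket x$, and reports whether the measured value of qubit $i$ differs from $x_i$. This happens with probability $C_{\rm id}(\thv)$. Thus~\eqref{eq:compile} is the cost used in the simulations of Ref.~\cite{arrasmith}, with the all-zero input replaced by a fresh random basis state in each shot.

For operators on any set of qubits we use the inner product $\langle X,Y\rangle=\Tr[X\ad Y]/\Tr I$ and its norm $\|X\|$. Pauli strings are then orthonormal. For a linear map on operators, $\|\cdot\|$ is the induced norm. Let $\Delta$ be the projection onto diagonal operators. Since $\E_x|\bra xX\ket x|^2=\|\Delta X\|^2$, we have
\begin{equation}\label{eq:reduce}
|C(\thv)-C_0|\le\frac1n\sum_{i=1}^n\big\|\Delta\big(V\ad(\thv)Z_iV(\thv)\big)\big\|\,.
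\end{equation}

\subsection{Ansatz}\label{sec:ansatz}

We use a two-dimensional alternating layered ansatz, of the kind studied in Ref.~\cite{cerezo}. The \emph{sites} form an $L\times L$ torus with $L$ even. Each site holds $\xi$ qubits and has dimension $q=2^\xi$, so $n=\xi L^2$. The \emph{plaquette} $z=(z_1,z_2)$ consists of the four sites $\{z_1,z_1+1\}\times\{z_2,z_2+1\}$. A \emph{block circuit} of depth $p$ is a product
\begin{equation}
V=W_1W_2\cdots W_p\,,\qquad W_t=\bigotimes_{z_1\equiv z_2\equiv t\ ({\rm mod}\ 2)}U_{(t,z)}\,,
\end{equation}
where the block $g=(t,z)$ applies a unitary $U_g$ to the plaquette $z$. Layers are numbered backwards from the measurement. If $L\ge2p+2$, the light cone of a site does not wrap around the torus.

To parametrize the blocks, fix a \emph{round}. This is a circuit on one plaquette, made of fixed gates and Pauli rotations $e^{-i\theta_\mu\sigma_\mu/2}$, each with its own angle. We require two properties. The round equals the identity when all its angles vanish, and its values generate a dense subgroup of the projective unitary group $\mathrm{PU}(q^4)$. Each block consists of $d$ rounds with separate angles. We write $r$ for the number of angles in a block. Note that $V(\mathbf 0)=I$, so the cost~\eqref{eq:compile} has an exact solution.

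For example, let each site be a square patch of a planar qubit array. For every pair of adjacent qubits in the plaquette, apply the following twice: a rotation $R_ZR_XR_Z$ on both qubits, then a controlled-$Z$ gate. The values of this round include all single-qubit gates and all $e^{-i\theta X\otimes Z/2}$ on adjacent qubits, which form a universal set. The full ansatz is then a nearest-neighbor circuit of rotations and controlled-$Z$ gates.

\subsection{Barren Plateaus}

The usual definition of a barren plateau bounds a variance over $\thv$. We use a worst-case notion.

\begin{definition}[Uniform flatness]
The cost is $\delta$-flat on a set $\RC$ of parameters if $|C(\thv)-C_0|\le\delta$ for every $\thv\in\RC$.
\end{definition}

Uniform flatness is known to arise from hardware noise~\cite{wang}, and from highly entangled inputs to a shallow circuit~\cite{leone}. In both cases the whole landscape is flat, so it contains no solution. Our interest is in noiseless landscapes that do contain one.

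The closest earlier result of this type is due to Zhang, Zhu, Liu and Wang~\cite{zhang}. They bound the largest change in cost obtainable by varying one local unitary in a random circuit. Here all blocks vary together. Other works limit what can be learned from finitely many shots or from queries of limited accuracy~\cite{dolzhkov,anschuetz,pitfalls}. Those results do not exclude a nearby solution.

The terms of~\eqref{eq:compile} are correlation functions at infinite temperature, so our question also belongs to many-body dynamics. Operator spreading is well understood on average over independent random gates~\cite{nahum}. Ballistic spreading has been proved by percolation for random periodic Clifford circuits in two dimensions~\cite{farshi}. For individual circuits, decay of correlations can be computed exactly when the gates are dual-unitary~\cite{bkp}, which is a fine-tuned condition. Its stability under perturbations was studied in Ref.~\cite{kbp}, with proofs in restricted settings. We do not know of an earlier proof of exponential decay on an open set of local unitary circuits.

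\section{Main Results}

We begin with the deterministic criterion, Proposition~\ref{prop:det}. Proposition~\ref{prop:box} gives its form for random initialization, and two corollaries follow. All proofs are in the Appendix.

\subsection{A local criterion for flatness}

A Pauli string is \emph{diagonal on a site} if it has only $I$ and $Z$ factors there. A Pauli string on a plaquette is \emph{full} if it is diagonal on none of the four sites. It is \emph{partial} if it is neither full nor the identity. At most a fraction $4/q$ of the strings are partial.

\begin{definition}[Retention]
Let $\Pi$ be the orthogonal projection onto the span of the partial strings, and let $\Ad_U(X)=U\ad XU$. The retention of a plaquette unitary $U$ is
\begin{equation}
\eta(U)=\|\Pi\Ad_U\Pi\|\in[0,1]\,.
\end{equation}
\end{definition}

A block of small retention maps every combination of partial strings almost entirely to full strings. This is a variant of the quantum expander property~\cite{hastings}. Lemma~\ref{lem:haar} shows that the retention of a Haar-random block tends to zero in probability as $q$ grows. Throughout, we set
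\begin{equation}
\eta_0=24^{-36}\,.
\end{equation}
For a set $S'$ of sites, let $\Delta_{S'}$ be the projection onto operators that are diagonal on every site outside $S'$. Thus $\Delta_\emptyset=\Delta$.

\begin{proposition}\label{prop:det}
Let $A$ be a traceless operator supported on a set $S$ of sites inside a $w\times w$ square, and let $S'$ be any set of sites. Let $V$ be a block circuit of depth $p$ with $L>w+2p$. If all but at most $k$ of its blocks have retention at most $\eta_0$, then
\begin{equation}\label{eq:det}
\big\|\Delta_{S'}(V\ad AV)\big\|\le|S|\,\eta_0^{-(k+e)}\,2^{-p}\,\|A\|\,,
\qquad e=\Big\lfloor\frac{|S|}4\Big\rfloor+\Big\lfloor\frac{|S'|}4\Big\rfloor\,.
\end{equation}
In particular, if $L\ge2p+2$, every cost~\eqref{eq:cost} is $2^{-p}$-flat on the set of parameters for which all blocks have retention at most $\eta_0$.
\end{proposition}

Let us describe the proof. We expand $V\ad AV$ as a sum over histories of Pauli strings. A history loses a factor $\eta$ whenever a block takes a partial string to a partial string. At any other block that it visits, it extends in all four spatial directions, either forwards or backwards in time. It cannot extend beyond the light cone, so it must be enclosed by lossy blocks. In two dimensions, the number of such blocks grows with the size of the enclosure.

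Adding the absolute values of the histories would cost a factor exponential in the volume of the light cone. We instead explore each history by a deterministic procedure, which finds at least one lossy block for every $36$ blocks that it inspects. Histories with the same record are summed together, and unitarity controls everything that was not inspected.

The balance between counting and loss is that of Peierls' argument~\cite{peierls}. The exploration uses the perimeter walk of percolation theory~\cite{ziff}. Leaving most locations unexpanded is a device from threshold proofs for coherent noise~\cite{agp}.

\subsection{Uniformly suppressed cost differences}

Fix the radius
\begin{equation}\label{eq:eps}
\varepsilon=\frac{\eta_0}{4r}\,,
\end{equation}
which depends on the design of one block but not on $n$ or $p$. Let $\BC(\thv_A)$ be the box $\|\thv-\thv_A\|_\infty\le\varepsilon$. Let $\RC(\thv_A)$ consist of the points obtained from a point of $\BC(\thv_A)$ by changing the angles of at most $p/400$ blocks arbitrarily.

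\begin{proposition}\label{prop:box}
There is a constant $\xi_0$ such that, for every $\xi\ge\xi_0$ and every round as in Section~\ref{sec:ansatz}, there is a constant $d_0$ with the following property. Let $d\ge d_0$ and $L\ge2p+2$, and let $\thv_A$ have independent uniform angles. Then every cost~\eqref{eq:cost} satisfies
\begin{equation}\label{eq:box}
\E_{\thv_A}\Big[\sup_{\thv_B\in\RC(\thv_A)}|C(\thv_B)-C_0|\Big]\le2^{-p/2}\,.
\end{equation}
\end{proposition}

It follows that
\begin{equation}
\E_{\thv_A}\Big[\sup_{\thv_B\in\RC(\thv_A)}|C(\thv_B)-C(\thv_A)|\Big]\le2\cdot2^{-p/2}\,.
\end{equation}
In Proposition~1 of Ref.~\cite{arrasmith}, the displacement is fixed before the expectation is taken. Here the supremum is inside the expectation, so $\thv_B$ may depend on $\thv_A$ and on the whole landscape.

Although $\varepsilon$ is small, the box is not a small perturbation of the circuit. A light cone contains order $p^3$ angles, so their total allowed change grows without bound. Also, in a large random circuit a positive fraction of the blocks have retention above $\eta_0$. The proof of Proposition~\ref{prop:box} has to tolerate these blocks.

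\subsection{Implications for optimizers}

\begin{corollary}\label{cor:opt}
Under the assumptions of Proposition~\ref{prop:box}, let $p\ge400$ and $\delta=2^{-p/4}$. With probability at least $1-\delta$ over $\thv_A$, all of the following hold.
\begin{enumerate}
\item[(i)] $C_{\rm id}$ is $\delta$-flat on $\RC(\thv_A)$. It is therefore at least $1/2-\delta$ there, while its global minimum is $0$.
\item[(ii)] Gradient descent on $C_{\rm id}$ from $\thv_A$, with exact gradients and step size $h>0$, stays in $\BC(\thv_A)$ for at least $\lfloor\varepsilon/(h\delta)\rfloor$ steps.
\item[(iii)] If an algorithm takes $N$ shots at adaptively chosen points of $\RC(\thv_A)$, its outcomes are within total variation distance $\delta\sqrt{2N}$ of $N$ fair coin flips.
\end{enumerate}
\end{corollary}

Statement~(i) makes no assumption about precision or computing power. It applies to Nelder--Mead, Powell's method and COBYLA, and equally to exhaustive search with a full description of the circuit. To lower the cost appreciably, each of them must move more than $p/400$ blocks out of the box. By~(iii), an optimizer with $N\ll2^{p/2}$ shots has to make that move with essentially no information from its measurements.

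\subsection{Correlated parameters and periodic circuits}

Correlating parameters is one proposed way to avoid plateaus~\cite{volkoff}. Variance calculations are difficult in that setting, since they usually rely on independent gates. Proposition~\ref{prop:det} does not.

\begin{corollary}\label{cor:floquet}
Let $\xi\ge\xi_0$, and let $\GC$ be the set of plaquette unitaries with retention less than $\eta_0$.
\begin{enumerate}
\item[(i)] $\GC$ is open and has Haar measure at least $1-\eta_0/2$. Consider any block circuit on the infinite square lattice with all blocks in $\GC$, and put $V_p=W_1\cdots W_p$. For all finitely supported $A$ and $B$ with $A$ traceless, and all $p\ge1$,
\begin{equation}
|\langle B,V_p\ad AV_p\rangle|\le K\,2^{-p}\,\|A\|\,\|B\|\,,
\end{equation}
where $K$ depends only on the sizes of the two supports.
\item[(ii)] Let $d\ge d_0$ and $L\ge2p+2$. Let $\thv_A$ assign the same $r$ uniformly random angles to every block. With probability at least $1-\eta_0/2$, every cost~\eqref{eq:cost} is $2^{-p}$-flat on $\BC(\thv_A)$.
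\end{enumerate}
\end{corollary}

Part~(i) includes circuits that repeat one block periodically in space and time. They are exponentially mixing at infinite temperature. They remain so under every sufficiently small perturbation of the blocks, whether or not the perturbation is periodic.

\section{Limits of the Criterion}

Some restriction on the depth is necessary in Proposition~\ref{prop:det}. On a finite lattice, suitable powers of $W_1W_2$ come arbitrarily close to the identity, whatever the blocks are. The average over inputs is necessary as well.

\begin{proposition}\label{prop:scar}
For all sufficiently large $\xi$, every even $L\ge4$ and every $p\ge2$, there is a block circuit whose blocks all have retention less than $\eta_0$ and which satisfies $V\ket{0}^{\otimes n}=\ket{0}^{\otimes n}$.
\end{proposition}

When $L\ge2p+2$ and $p$ is large, such a circuit makes each output bit nearly unbiased for almost every basis input. It nevertheless reproduces one basis input exactly. Proposition~\ref{prop:scar} concerns the deterministic criterion only. It does not decide whether Proposition~\ref{prop:box} holds for a fixed input.

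\section{Discussion}

Barren plateaus in noiseless circuits are usually described by the behavior of a typical parameter setting. For the two-dimensional block circuits and input-averaged local costs considered here, flatness follows from a property of each block separately. That property is stable, so the plateau contains boxes of constant side that no gorge enters. This strengthens the conclusion of Ref.~\cite{arrasmith} for these models. Inside such a box, neither more shots nor a better optimizer can help.

The criterion also constrains strategies for avoiding plateaus. Whether they use pre-training, parameter sharing or a special initial distribution, they can leave the plateau in this setting only by producing blocks of retention above $\eta_0$. By~\eqref{eq:det}, a constant change in cost needs $\Omega(p)$ such blocks. Initializing parts of the circuit to the identity~\cite{grant} is one way to produce them.

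The results have several limitations. We have not optimized the constants, and the block size required by the proof is far beyond practical values. The suppression is exponential in the depth, and hence at best exponential in $\sqrt n$. We do not bound what an optimizer can achieve after leaving $\RC(\thv_A)$. Finally, we do not cover the one-dimensional circuit with a fixed input that was simulated in Ref.~\cite{arrasmith}. An interval has two endpoints whatever its length, so the contour argument gives no growing penalty there. One dimension, uniform two-qubit brickwork, and polynomial depths larger than the lattice remain open.

\begin{thebibliography}{99}
\small
\bibitem{mcclean} J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. \textbf{9}, 4812 (2018).
\bibitem{cerezo} M.~Cerezo, A.~Sone, T.~Volkoff, L.~Cincio, and P.~J. Coles, Cost function dependent barren plateaus in shallow parametrized quantum circuits, Nat. Commun. \textbf{12}, 1791 (2021).
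\bibitem{larocca} M.~Larocca et al., Barren plateaus in variational quantum computing, Nat. Rev. Phys. \textbf{7}, 174 (2025).
\bibitem{arrasmith} A.~Arrasmith, M.~Cerezo, P.~Czarnik, L.~Cincio, and P.~J. Coles, Effect of barren plateaus on gradient-free optimization, Quantum \textbf{5}, 558 (2021), arXiv:2011.12245.
\bibitem{equivalence} A.~Arrasmith, Z.~Holmes, M.~Cerezo, and P.~J. Coles, Equivalence of quantum barren plateaus to cost concentration and narrow gorges, Quantum Sci. Technol. \textbf{7}, 045015 (2022).
\bibitem{khatri} S.~Khatri, R.~LaRose, A.~Poremba, L.~Cincio, A.~T. Sornborger, and P.~J. Coles, Quantum-assisted quantum compiling, Quantum \textbf{3}, 140 (2019).
\bibitem{wang} S.~Wang et al., Noise-induced barren plateaus in variational quantum algorithms, Nat. Commun. \textbf{12}, 6961 (2021).
\bibitem{leone} L.~Leone, S.~F.~E. Oliviero, L.~Cincio, and M.~Cerezo, On the practical usefulness of the hardware efficient ansatz, Quantum \textbf{8}, 1395 (2024).
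\bibitem{zhang} H.-K. Zhang, C.~Zhu, G.~Liu, and X.~Wang, Fundamental limitations on optimization in variational quantum algorithms, arXiv:2205.05056.
\bibitem{dolzhkov} E.~Dolzhkov, B.~Ghandchi, and D.~O. Theis, Information content of queries in training parameterized quantum circuits, arXiv:1903.12611.
\bibitem{anschuetz} E.~R. Anschuetz and B.~T. Kiani, Beyond barren plateaus: quantum variational algorithms are swamped with traps, arXiv:2205.05786.
\bibitem{pitfalls} R.~Aghaei Saem, B.~Tafreshi, Z.~Holmes, and S.~Thanasilp, Pitfalls when tackling the exponential concentration of parameterized quantum models, arXiv:2507.22054.
\bibitem{nahum} A.~Nahum, S.~Vijay, and J.~Haah, Operator spreading in random unitary circuits, Phys. Rev. X \textbf{8}, 021014 (2018).
\bibitem{farshi} T.~Farshi, J.~Richter, D.~Toniolo, A.~Pal, and L.~Masanes, Absence of localization in two-dimensional Clifford circuits, PRX Quantum \textbf{4}, 030302 (2023).
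\bibitem{bkp} B.~Bertini, P.~Kos, and T.~Prosen, Exact correlation functions for dual-unitary lattice models in $1+1$ dimensions, Phys. Rev. Lett. \textbf{123}, 210601 (2019).
\bibitem{kbp} P.~Kos, B.~Bertini, and T.~Prosen, Correlations in perturbed dual-unitary circuits: efficient path-integral formula, Phys. Rev. X \textbf{11}, 011022 (2021).
\bibitem{hastings} M.~B. Hastings, Random unitaries give quantum expanders, Phys. Rev. A \textbf{76}, 032315 (2007).
\bibitem{peierls} R.~Peierls, On Ising's model of ferromagnetism, Proc. Cambridge Philos. Soc. \textbf{32}, 477 (1936).
\bibitem{ziff} R.~M. Ziff, P.~T. Cummings, and G.~Stell, Generation of percolation cluster perimeters by a random walk, J. Phys. A \textbf{17}, 3009 (1984).
\bibitem{agp} P.~Aliferis, D.~Gottesman, and J.~Preskill, Quantum accuracy threshold for concatenated distance-3 codes, Quantum Inf. Comput. \textbf{6}, 97 (2006).
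\bibitem{volkoff} T.~Volkoff and P.~J. Coles, Large gradients via correlation in random parameterized quantum circuits, Quantum Sci. Technol. \textbf{6}, 025008 (2021).
\bibitem{grant} E.~Grant, L.~Wossnig, M.~Ostaszewski, and M.~Benedetti, An initialization strategy for addressing barren plateaus in parametrized quantum circuits, Quantum \textbf{3}, 214 (2019).
\bibitem{meckes} E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, 2019), Theorem~5.17.
\bibitem{kawada} Y.~Kawada and K.~It\^o, On the probability distribution on a compact group.~I, Proc. Phys.-Math. Soc. Japan \textbf{22}, 977 (1940); K.~Stromberg, Probabilities on a compact group, Trans. Amer. Math. Soc. \textbf{94}, 295 (1960).
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:det}}

Fix $S$, $S'$, $w$, $p$ and $L$ as in the proposition. Call a block \emph{exceptional} if it lies in layer $1$ with its plaquette contained in $S$, or in layer $p$ with its plaquette contained in $S'$. The plaquettes of a layer are disjoint, so the set $\EC$ of exceptional blocks has at most $e$ elements. We prove a weighted statement, which will also be used for Proposition~\ref{prop:box}.

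\begin{lemma}\label{lem:main}
There are a finite set $\TC$ and sets of blocks $F(T)$, $T\in\TC$, which do not depend on the unitaries $U_g$ or on $A$, such that
\begin{equation}\label{eq:count}
\sum_{T\in\TC}\eta_0^{|F(T)|}\le|S|\,2^{-p}\,,
\end{equation}
and such that, for every block circuit of depth $p$ and every traceless $A$ supported on $S$,
\begin{equation}\label{eq:weighted}
\big\|\Delta_{S'}(V\ad AV)\big\|\le\|A\|\sum_{T\in\TC}\ \prod_{g\in F(T)\setminus\EC}\eta(U_g)\,.
\end{equation}
\end{lemma}

Under the hypothesis of Proposition~\ref{prop:det}, each product in~\eqref{eq:weighted} is at most $\eta_0^{|F(T)|-k-e}$. Hence~\eqref{eq:count} gives~\eqref{eq:det}. For the last claim of the proposition, take $A=Z_i$, $|S|=w=1$, $S'=\emptyset$ and $k=0$, and use~\eqref{eq:reduce}. It remains to prove the lemma.

\subsection{Histories}

A \emph{history} is a sequence $P=(P_0,\dots,P_p)$ of $n$-qubit Pauli strings. Its amplitude is
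\begin{equation}
a(P)=\langle P_0,A\rangle\prod_{t=1}^p\langle P_t,\Ad_{W_t}P_{t-1}\rangle\,.
\end{equation}
For a block $g=(t,z)$, let ${\rm in}(g)$ and ${\rm out}(g)$ be the restrictions of $P_{t-1}$ and $P_t$ to the plaquette $z$. A history is \emph{admissible} if:
\begin{itemize}
\item $P_0$ is not the identity and is supported on $S$;
\item $P_p$ is diagonal on every site outside $S'$;
\item for every block $g$, ${\rm in}(g)=I$ if and only if ${\rm out}(g)=I$.
\end{itemize}
Admissibility does not depend on the unitaries. Each $\Ad_{U_g}$ fixes $I$ and preserves tracelessness, so a history violating the third condition has amplitude zero. So does one violating the first. Therefore
\begin{equation}\label{eq:paths}
\Delta_{S'}(V\ad AV)=\sum_{P\ {\rm admissible}}a(P)\,P_p\,.
\end{equation}

Fix an admissible history. A block $g$ is \emph{live} if ${\rm in}(g)\ne I$. The support of $P_t$ grows by at most one site in each direction per layer. All live plaquettes thus lie in a square of side $w+2p<L$, and we may regard them as plaquettes of the plane.

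The plaquettes with $z_1\equiv z_2\pmod 2$ form a rotated square lattice, in which the \emph{neighbors} of $z$ are the four plaquettes $z+(\pm1,\pm1)$. Each site of $z$ is shared with exactly one neighbor. If $z$ is used in layer $t$, its neighbors are used in layers $t\pm1$, when those layers exist.

We give each live block $g=(t,z)$ one of three types:
\begin{itemize}
\item \emph{forward}, if $t<p$ and ${\rm out}(g)$ is full;
\item \emph{backward}, if it is not forward, $t>1$, and ${\rm in}(g)$ is full;
\item \emph{stalled}, otherwise.
\end{itemize}
We will use two facts about these types.
\begin{enumerate}
\item[(F1)] If $(t,z)$ is forward, then $(t+1,z')$ is live for all four neighbors $z'$. If it is backward, then $(t-1,z')$ is live for all four neighbors $z'$.
\item[(F2)] If $g$ is stalled and not exceptional, then ${\rm in}(g)$ and ${\rm out}(g)$ are both partial.
\end{enumerate}
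Fact (F1) holds because a full string is nontrivial on all four sites. For (F2), neither string is the identity, since $g$ is live. By the definition of a stalled block, ${\rm out}(g)$ is not full if $t<p$, and ${\rm in}(g)$ is not full if $t>1$. If $t=p$, the plaquette has a site outside $S'$, on which ${\rm out}(g)$ is diagonal. If $t=1$, it has a site outside $S$, on which ${\rm in}(g)$ is the identity. So neither string is full in any case.

\subsection{One exploration}

To \emph{inspect} a live block is to read its type.

\begin{lemma}\label{lem:walk}
There is a deterministic procedure that starts from a given live block in layer $t$ and inspects only live blocks, each chosen using only the types read so far. It stops after a finite number $\nu\ge1$ of inspections, having found at least $\nu/9$ distinct stalled blocks. All inspected blocks lie in layers $t'$ with $|t'-t|<\nu$.
\end{lemma}

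\begin{proof}
Inspect the starting block. If it is stalled, stop with $\nu=1$.

Otherwise, draw the lattice of plaquettes as a grid of unit cells, with neighbors sharing a side and the starting plaquette at the origin. Call the cells in the rows below the origin \emph{wall} cells. They are never inspected. Declare the origin \emph{open}, and attach the starting block to it.

Other cells receive a status when they are first needed. Suppose that a cell $c$ is not a wall, has no status, and is examined from an open neighbor. By (F1), the block attached to that neighbor and its type determine a live block on $c$, one layer later or earlier. Attach this block to $c$ and inspect it. Declare $c$ \emph{closed} if the block is stalled, and \emph{open} otherwise. A status and an attached block are never changed.

We walk along sides of cells, keeping an open cell on the left and a closed or wall cell on the right. The first edge is the bottom side of the origin, directed east. At the end of each edge there are two cells ahead, and we proceed as follows.
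\begin{enumerate}
\item Examine the cell ahead on the left, from the current left cell. If it is not open, turn left.
\item If it is open, examine from it the cell ahead on the right. If that cell is not open, go straight. If it is open, turn right.
\end{enumerate}
In each case the new edge has an open cell on its left and a closed or wall cell on its right. We stop on returning to the first edge.

To see that this happens, note that only finitely many cells carry live blocks. Thus only finitely many cells ever receive a status. Consider the final set of open cells, and the finite set of directed edges with an open cell on the left and a non-open cell on the right. The rule above is a bijection of this set of edges. Indeed, around a vertex it joins the incoming edge at one end of a maximal run of open cells to the outgoing edge at the other end of that run. The walk is an orbit of this bijection. It therefore returns to its first edge, after traversing some number $\ell\ge1$ of distinct edges.

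Let $f$ be the number of closed cells. An edge with a wall cell on its right is directed east. A closed cell is on the right of at most one edge of each direction. So at most $f$ edges of the walk are directed west, at most $f$ north, and at most $f$ south. Since the walk is closed, it has equally many east and west edges. Hence $\ell\le4f$, and in particular $f\ge1$. Each step makes at most two inspections, so
\begin{equation}
\nu\le1+2\ell\le9f\,.
\end{equation}
The $f$ closed cells carry distinct stalled blocks. Finally, each inspected block after the first is one layer away from a block inspected earlier. This gives the claim about layers.
\end{proof}

\subsection{The record of a history}

We first select a live block $g_t$ in every layer. Fix orderings of the blocks and of the sites. Let $g_1$ be the first live block of layer $1$. Given $g_t$ with $t<p$, take the first site of its plaquette on which $P_t$ is nontrivial. Such a site exists by admissibility. Let $g_{t+1}$ be the block of layer $t+1$ containing that site. The sequence $(g_1,\dots,g_p)$ takes at most $|S|\,4^{p-1}$ values.

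Put $t_1=1$. At stage $j$, run the procedure of Lemma~\ref{lem:walk} afresh from $g_{t_j}$. Let $\nu_j$ be its number of inspections, and put $t_{j+1}=t_j+\nu_j$. Stop as soon as $t_{j+1}>p$. The total number of inspections satisfies
\begin{equation}
M=\sum_j\nu_j\ge p\,.
\end{equation}

The \emph{record} $T$ of the history consists of $(g_1,\dots,g_p)$ and the sequence of the $M$ types read. It determines which blocks were inspected, and hence the set $F(T)$ of stalled blocks found. Let $\TC$ be the set of records of admissible histories. At most $|S|\,4^{p-1}3^M$ records have $M$ inspections.

Different stages may find the same stalled block. We claim that nevertheless
\begin{equation}\label{eq:many}
|F(T)|\ge M/36\,.
\end{equation}
Let $J_j$ be the interval of integers $t$ with $|t-t_j|<\nu_j$. It contains $t_j,\dots,t_{j+1}-1$, so these intervals cover $\{1,\dots,M\}$. Take a minimal subcover and order it by left endpoints. By minimality, any two members that are not consecutive in this order are disjoint. Thus either the members in odd positions or those in even positions form a disjoint family of total size at least $M/2$.

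Stages with disjoint intervals find stalled blocks in disjoint sets of layers. Stage $j$ finds at least $\nu_j/9\ge|J_j|/18$ of them. Summing over the disjoint family proves~\eqref{eq:many}. Since $\eta_0^{1/36}=1/24$, we obtain
\begin{equation}
\sum_{T\in\TC}\eta_0^{|F(T)|}\le|S|\,4^{p-1}\sum_{M\ge p}\Big(\frac3{24}\Big)^M=\frac27\,|S|\,2^{-p}\,,
\end{equation}
which gives~\eqref{eq:count}.

\subsection{Summing histories with the same record}

Fix $T\in\TC$. The procedure is deterministic, so an admissible history has record $T$ exactly when it gives every answer listed in $T$. The selection of $g_{t+1}$, given $g_t$, is a condition on $P_t$ alone. The selection of $g_1$ is a condition on $P_0$ alone. The statement that a specified block of layer $t$ is live and has a specified type is the conjunction of a condition on $P_{t-1}$ and a condition on $P_t$.

Let $\Omega_t$ be the set of Pauli strings that satisfy all the conditions imposed by $T$ on $P_t$. Include the first two admissibility conditions in $\Omega_0$ and $\Omega_p$. Let $Q_t$ be the orthogonal projection onto the span of $\Omega_t$. Histories that violate the third admissibility condition have amplitude zero, so
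\begin{equation}\label{eq:product}
\sum_{P\text{ with record }T}a(P)\,P_p=Q_p\Ad_{W_p}Q_{p-1}\cdots Q_1\Ad_{W_1}Q_0\,A\,.
\end{equation}

Let $F_t$ be the part of $F(T)\setminus\EC$ in layer $t$. Let $\Pi_t$ act as $\Pi$ on the plaquettes of $F_t$ and as the identity map elsewhere. By (F2), the conditions defining $\Omega_{t-1}$ and $\Omega_t$ force a partial string on each plaquette of $F_t$. Therefore $Q_{t-1}=\Pi_tQ_{t-1}$ and $Q_t=Q_t\Pi_t$.

The map $\Pi_t\Ad_{W_t}\Pi_t$ is a tensor product of Hilbert space operators, one for each block of the layer. The factor of a block in $F_t$ has norm $\eta(U_g)$, and every other factor is unitary. Hence
\begin{equation}
\|Q_t\Ad_{W_t}Q_{t-1}\|\le\|\Pi_t\Ad_{W_t}\Pi_t\|=\prod_{g\in F_t}\eta(U_g)\,.
\end{equation}
Since $Q_t^2=Q_t$, the norm of~\eqref{eq:product} is at most $\|A\|\prod_{g\in F(T)\setminus\EC}\eta(U_g)$. Every admissible history has exactly one record. Summing over $T$ in~\eqref{eq:paths} gives~\eqref{eq:weighted}. This proves Lemma~\ref{lem:main} and Proposition~\ref{prop:det}. \qed

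\section{Proof of Proposition~\ref{prop:box}}

We first show that large random blocks have small retention. Write $D=q^4$ and $\|X\|_F^2=\Tr[X\ad X]$. For a site $s$ of the plaquette, let $\AC_s$ be the algebra of operators that are diagonal on $s$. These are the block-diagonal matrices with $q$ sectors of dimension $q^3$. Assign each partial string to the first site on which it is diagonal. This splits any $X$ in the range of $\Pi$ into four orthogonal pieces, so that
\begin{equation}\label{eq:split}
X=\sum_sX_s\,,\qquad X_s\in\AC_s\,,\qquad\sum_s\|X_s\|_F\le2\|X\|_F\,.
\end{equation}

\begin{lemma}\label{lem:haar}
If $U$ is Haar-random in $\mathrm U(q^4)$, then $\eta(U)\le80\,(1+4\ln q)\,q^{-1/3}$ with probability tending to one as $q\to\infty$.
\end{lemma}

\begin{proof}
We use the following concentration inequality~\cite{meckes}. If $\phi:\mathrm U(D)\to\mathbb R$ is $\Lambda$-Lipschitz for $\|\cdot\|_F$, then
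\begin{equation}
\Pr\big[|\phi-\E\phi|\ge u\big]\le2\exp\Big(-\frac{(D-2)u^2}{24\Lambda^2}\Big)\,.
\end{equation}
Define
\begin{equation}
\beta(X,Y)=\Tr[Y\ad U\ad XU]-\Tr[Y\ad]\Tr[X]/D\,.
\end{equation}
This form has mean zero. It pairs the traceless parts of $Y$ and $U\ad XU$, so $|\beta(X,Y)|\le\|X\|_F\|Y\|_F$. If $X$ and $Y$ are orthogonal projections of ranks $a,b\ge1$, then $\beta$ is real and is $2\sqrt{\min(a,b)}$-Lipschitz in $U$. Since $D\ge16$,
\begin{equation}\label{eq:tail}
\Pr\big[|\beta(X,Y)|\ge q^{-1/3}\sqrt{ab}\,\big]\le2\exp\big(-q^{10/3}\max(a,b)/110\big)\,.
\end{equation}

A projection of rank $a$ in $\AC_s$ has the form $GG\ad$, where $G$ is a $D\times a$ isometry with each column in one sector. There are $q^a$ assignments of columns to sectors. For each of them, $G$ lies on a sphere of radius $\sqrt a$ in real dimension $2aq^3$. By the usual volume bound, these isometries contain a $(\sqrt a/q)$-net with at most $(3q)^{2aq^3}$ elements. Also $\|GG\ad-G'G'^\dagger\|_F\le2\|G-G'\|_F$. So the projections of rank $a$ in $\AC_s$ contain a $(2\sqrt a/q)$-net with at most $(3q)^{3aq^3}$ elements.

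Apply~\eqref{eq:tail} to all pairs of net points, for all pairs of sites and of ranks. For large $q$, the total failure probability is at most
\begin{equation}
32D^2\exp\big(6q^3\ln(3q)-q^{10/3}/110\big)\,,
\end{equation}
which tends to zero. Outside this event, all projections $X,Y\in\bigcup_s\AC_s$ satisfy
\begin{equation}\label{eq:proj}
|\beta(X,Y)|\le(q^{-1/3}+4/q)\,\|X\|_F\|Y\|_F\le5q^{-1/3}\|X\|_F\|Y\|_F\,.
\end{equation}

We now pass to general operators. Let $H\in\AC_s$ be positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, and put $\lambda_{D+1}=0$. Then $H=\sum_a(\lambda_a-\lambda_{a+1})H_a$, where $H_a\in\AC_s$ is a projection of rank $a$. By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_a(\lambda_a-\lambda_{a+1})\sqrt a=\sum_a\lambda_a\big(\sqrt a-\sqrt{a-1}\big)\le\sqrt{1+\ln D}\;\|H\|_F\,.
\end{equation}
Any element of $\AC_s$ is a combination, with coefficients $\pm1$ and $\pm i$, of four positive semidefinite elements whose norms sum to at most twice its own. Together with~\eqref{eq:split}, this writes any $X$ in the range of $\Pi$ as $\sum_jc_jX_j$, with projections $X_j\in\bigcup_s\AC_s$ and
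\begin{equation}
\sum_j|c_j|\,\|X_j\|_F\le4\sqrt{1+\ln D}\;\|X\|_F\,.
\end{equation}
By~\eqref{eq:proj}, we get $|\beta(X,Y)|\le80(1+\ln D)q^{-1/3}\|X\|_F\|Y\|_F$ for all $X,Y$ in the range of $\Pi$. These operators are traceless, so this is the claimed bound on $\eta(U)$.
\end{proof}

The retention does not depend on the phase of $U$. Writing $\|\cdot\|_{\rm op}$ for the operator norm, it satisfies
\begin{equation}\label{eq:lip}
|\eta(U)-\eta(U')|\le\|\Ad_U-\Ad_{U'}\|\le2\|U-U'\|_{\rm op}\,.
\end{equation}
By Lemma~\ref{lem:haar}, we can choose $\xi_0$ such that the closed set $\{\eta\ge\eta_0/4\}$ has Haar measure less than $\eta_0/2$ for every $\xi\ge\xi_0$.

Next we use the Kawada--It\^o theorem~\cite{kawada}, in the following special case. If the support of a probability measure on a compact metrizable group contains the identity and generates a dense subgroup, then its convolution powers converge weakly to Haar measure. The law of a round with uniform angles meets these conditions on $\mathrm{PU}(q^4)$. Applying weak convergence to the closed set above, we find $d_0$ such that a block with uniform angles obeys
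\begin{equation}\label{eq:good}
\Pr\big[\eta(U_g)\ge\eta_0/4\big]\le\eta_0/2\qquad\text{for all }d\ge d_0\,.
\end{equation}

Let $\omega_g=\eta_0/2$ if block $g$ has retention less than $\eta_0/4$ at $\thv_A$, and let $\omega_g=1$ otherwise. These weights are independent, and $\E\omega_g\le\eta_0$ by~\eqref{eq:good}.

Moving each angle of a block by at most $\varepsilon$ changes its unitary by at most $r\varepsilon/2$ in operator norm. By~\eqref{eq:lip} and~\eqref{eq:eps}, its retention changes by at most $\eta_0/4$, and so remains at most $\omega_g$. A block that is changed arbitrarily has retention at most $1\le(2/\eta_0)\,\omega_g$. Moreover $2/\eta_0<2^{200}$, so $(2/\eta_0)^{p/400}\le2^{p/2}$.

Apply Lemma~\ref{lem:main} with $A=Z_i$, with $S$ the site of qubit $i$, and with $S'=\emptyset$. There are no exceptional blocks. The sets $F(T)$ do not depend on the unitaries, so
\begin{equation}
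\sup_{\thv_B\in\RC(\thv_A)}\big\|\Delta\big(V\ad(\thv_B)Z_iV(\thv_B)\big)\big\|\le2^{p/2}\sum_{T\in\TC}\ \prod_{g\in F(T)}\omega_g\,.
\end{equation}
By independence and~\eqref{eq:count}, the right-hand side has expectation at most $2^{p/2}\cdot2^{-p}$. Averaging over $i$ and using~\eqref{eq:reduce} proves~\eqref{eq:box}. \qed

\section{Proofs of Corollaries~\ref{cor:opt} and~\ref{cor:floquet}}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Markov's inequality applied to~\eqref{eq:box} shows that (i) holds with probability at least $1-\delta$. We deduce the other statements from (i).

The parameter-shift identity reads
\begin{equation}
\partial_\mu C_{\rm id}(\thv)=\tfrac12\Big[C_{\rm id}\big(\thv+\tfrac\pi2\mathbf e_\mu\big)-C_{\rm id}\big(\thv-\tfrac\pi2\mathbf e_\mu\big)\Big]\,.
\end{equation}
If $\thv\in\BC(\thv_A)$ and $p\ge400$, both shifted points lie in $\RC(\thv_A)$. Hence $|\partial_\mu C_{\rm id}|\le\delta$ throughout the box. A step taken inside the box changes each angle by at most $h\delta$, which gives (ii).

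Given the earlier outcomes, each shot is a bit whose mean is within $\delta$ of $1/2$. Its relative entropy with respect to a fair bit is at most its $\chi^2$ divergence, which is at most $4\delta^2$. The chain rule bounds the total relative entropy by $4N\delta^2$, and Pinsker's inequality gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floquet}]
The set $\GC$ is open by~\eqref{eq:lip}, and the bound on its measure follows from the choice of $\xi_0$. For fixed $A$, $B$ and $p$, the correlation function involves finitely many blocks. It can therefore be evaluated on a sufficiently large torus. Let $S$ and $S'$ be the supports of $A$ and $B$. Since $\Delta_{S'}B=B$, we have
\begin{equation}
|\langle B,V_p\ad AV_p\rangle|\le\|B\|\,\|\Delta_{S'}(V_p\ad AV_p)\|\,.
\end{equation}
Proposition~\ref{prop:det} with $k=0$ now gives (i), with $K=|S|\,\eta_0^{-e}$.

For (ii), by~\eqref{eq:good} the shared block has retention less than $\eta_0/4$ with probability at least $1-\eta_0/2$. In that event, all blocks have retention at most $\eta_0/2$ throughout $\BC(\thv_A)$, and Proposition~\ref{prop:det} applies.
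\end{proof}

\section{Proof of Proposition~\ref{prop:scar}}

For a vector $v$ on a plaquette, let $\sigma(v)$ be the largest Euclidean norm of its projection onto a sector of some $\AC_s$. This is a norm on vectors. For $X\in\AC_s$, block diagonality gives $|Xv|\le\sigma(v)\|X\|_F$.

Let $u$ be a unit vector and let $R=I-2uu\ad$. From $RXR-X=(R-I)XR+X(R-I)$ we get $\|RXR-X\|_F\le4\sigma(u)\|X\|_F$ for $X\in\AC_s$. By~\eqref{eq:split}, every unitary $U$ therefore satisfies
\begin{equation}\label{eq:house}
\eta(RU)\le\eta(U)+8\sigma(u)\,.
\end{equation}

Let $b=\ket+^{\otimes4\xi}$, so that $\sigma(b)=q^{-1/2}$. Let $a$ be any fixed unit vector, let $U$ be Haar-random, and put $v=Ua$. The squared norm of $v$ in one sector has second moment $q^3(q^3+1)/(D(D+1))\le2/q^2$. Summing over the $4q$ sectors gives $\E\sigma(v)^4\le8/q$.

Multiply $b$ by a phase to obtain $b'$ with $b'^\dagger v$ real and nonpositive. Put $u=(v-b')/|v-b'|$. Then $RUa=b'$. Since $|v-b'|\ge1$, we also have $\sigma(u)\le\sigma(v)+q^{-1/2}$. By~\eqref{eq:house} and Lemma~\ref{lem:haar}, $\eta(RU)$ tends to zero in probability as $q\to\infty$. After adjusting a phase, for large $\xi$ there is thus a unitary of retention less than $\eta_0$ that maps $a$ to $b$.

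Let $U_0$ and $U_+$ be such unitaries for $a=\ket0^{\otimes4\xi}$ and $a=b$, respectively. Use $U_0$ throughout layer $p$, $U_+$ throughout layers $p-1,\dots,2$, and $U_0\ad$ throughout layer $1$. Taking adjoints in the definition of retention gives $\eta(U_0\ad)=\eta(U_0)$. The circuit takes $\ket0^{\otimes n}$ to $\ket+^{\otimes n}$, leaves that state unchanged, and finally returns it to $\ket0^{\otimes n}$. \qed

\end{document}
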